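\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\rmab}{\texttt{RMAB}\xspace}
\newcommand{\frmab}{\texttt{RMAB-F}\xspace}
\newcommand{\fair}{\texttt{Fair-UCRL}\xspace}
\newcommand{\alg}{\texttt{Restart-UCRL}\xspace}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\Vo}{V^{\mathrm{opt}}}
\newcommand{\tO}{\tilde{\mathcal O}}

\title{Online Restless Multi-Armed Bandits with\\ Zero Fairness Violation and Square-Root Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

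\begin{document}
\maketitle

\begin{abstract}
In a restless multi-armed bandit with long-term fairness constraints (\frmab), a learner controls $N$ unknown arms with $S$ states each. It may activate at most $B$ arms per step and owes every arm a minimum fraction of the steps. Wang, Xiong and Li introduced this problem and stated $\tO(\sqrt T)$ bounds on reward regret and fairness violation. We develop an algorithm, \alg, whose reward regret against the exact constrained optimum is $\tO(BS\sqrt{\tau NT})$. Here $\tau$ is a single-arm time scale that is finite under their mixing assumption. On every feasible instance the violation of each arm is $\tO(S\sqrt{\tau NT})$. If the fairness requirements leave relative slack $\zeta>0$, the violation can be made \emph{zero on every sample path} at the price of a factor $O(1/\zeta)$ in the regret. A lower bound $\Omega(\sqrt{\tau SNBT})$ shows that the dependence on $N$, $\tau$ and $T$ is optimal up to logarithms. Exact planning is exponential in $N$. A variant that scales polynomially in $N$ keeps the fairness guarantees and is asymptotically optimal for large budgets.
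\end{abstract}

\section{Introduction}

A restless multi-armed bandit (\rmab) couples $N$ Markov decision processes (MDPs), called arms, through a limit of $B$ activations per step \citep{whittle}. A reward-maximizing policy may neglect some arms forever. For this reason \citet{wxl} proposed \frmab, in which arm $n$ must be active for a long-run fraction at least $\eta_n$ of the time. The main theorem for their algorithm \fair states reward regret $\tO(\sqrt{SNT})$, and fairness violation of the same order times mixing constants. Their variant without violation has a regret bound linear in $T$. We ask whether one can have no violation and $\sqrt T$ regret together, against the true optimum, with polynomial dependence on $N$.

Known results do not answer this question. First, index policies can be suboptimal and unfair when $N$ is finite. In fact \fair has linear violation on a two-arm instance, so its stated guarantee does not hold (Remark~\ref{rem:counter}). Second, $\sqrt T$ bounds for average-reward constrained MDPs \citep{cjl,ybl} apply here to a system with $S^N$ states, and they depend on bias spans of its optimal policy. Third, bounds that exploit the product structure \citep{am,rm,wzwx} have no fairness constraints. They also either assume that the \emph{joint} system is well connected or leave an optimality gap that does not vanish with more data.

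We answer the question with \alg, using assumptions on single arms only. On the reward side, its regret against the exact optimum is $\tO(BS\sqrt{\tau NT})$, which is within a factor $\tO(\sqrt{SB})$ of a lower bound for all algorithms. On the fairness side, it needs no Slater condition to keep the violation $\tO(\sqrt T)$. When $\sum_n\eta_n<B$, a deterministic guard removes the violation on every sample path. To our knowledge these are the first $\sqrt T$ guarantees against the exact optimum of \frmab that are polynomial in $N$. The main tool is a randomized restart rule that keeps the partial sums of a stationary Markov chain close to their mean, even if the chain mixes slowly or not at all. The paper is theoretical, and the appendices contain all proofs.

\section{Model and Problem Formulation}

We recall the model of \citet{wxl} and then state our assumptions and performance measures.

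\subsection{Restless Multi-Armed Bandits}

Arm $n\in\{1,\dots,N\}$ has a state space $\cS$ of size $S$, actions $0$ (passive) and $1$ (active), and a kernel $P_n(s'|s,a)$. An active arm in state $s$ pays a reward in $[0,1]$ with mean $\bar r_n(s)$, and a passive arm pays nothing. The outcomes (reward, next state) of successive visits to a triple $(n,s,a)$ are i.i.d., and are independent across triples. At step $t$ the learner sees the joint state $s(t)$, chooses
\[
a(t)\in\cA_B:=\Big\{a\in\{0,1\}^N:\ \sum\nolimits_na_n\le B\Big\},
\]
and receives the rewards $r_n(t)$. The budget $B\in\{1,\dots,N\}$ is a hard constraint, and all our algorithms respect it at every step.

\subsection{\rmab with Long-Term Fairness Constraints}

Given $\eta_n\in(0,1)$, let $\Vo$ be the supremum, over initial states and history-dependent randomized policies with actions in $\cA_B$, of
\[
\liminf_{T\to\infty}\frac1T\,\E\sum_{t=1}^T\sum_nr_n(t)
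\qquad\text{subject to}\qquad
\liminf_{T\to\infty}\frac1T\,\E\sum_{t=1}^Ta_n(t)\ge\eta_n\quad\forall n.
\]

\begin{assumption}\label{as:feas}
The problem is feasible. Equivalently, $\sum_n\eta_n\le B$.
\end{assumption}

The equivalence holds because $\{w\in[0,1]^N:\sum_nw_n\le B\}$ is the convex hull of $\cA_B$. The \emph{relative slack}, which the learner knows, is
\[
\zeta:=\min\Big\{1-\max_n\eta_n,\ 1-\frac1B\sum\nolimits_n\eta_n\Big\}\ge0.
\]

\begin{definition}
Run two independent copies of one arm: a \emph{leader}, controlled by a randomized policy that may depend on its own history, and a \emph{follower}, which is always passive. For an integer $\tau\ge1$, the kernel is \emph{$\tau$-catchable} if, for every such policy and all initial states, the copies are in the same state at one of the times $0,\dots,\tau$ with probability at least $1/2$.
\end{definition}

\begin{assumption}\label{as:catch}
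Every $P_n$ is $\tau$-catchable, and the learner is given $\tau$.
\end{assumption}

\citet{wxl} assume that each arm converges geometrically to stationarity under stationary policies. This implies catchability, with $\tau$ independent of $N$.

\begin{lemma}\label{lem:mix}
Suppose that, under each deterministic stationary policy, an arm has a stationary law that is within total variation $1/4$ of its $m$-step law from every state. Then its kernel is $\tau$-catchable for $\tau=32Sm^2(8+\lceil\log_2(16mS)\rceil)$.
\end{lemma}

\subsection{Online Settings}

The learner knows neither $P_n$ nor $\bar r_n$ and acts along one trajectory of known length $T\ge2$. Its reward regret and fairness violation after $t$ steps are
\[
\Delta^R_t:=t\Vo-\sum_{u=1}^t\sum_nr_n(u),\qquad
\Delta^{n,F}_t:=t\eta_n-\sum_{u=1}^ta_n(u).
\]
These are random variables, whereas \citet{wxl} define both quantities in expectation. Taking $\delta=1/T$ below gives bounds of the same order in expectation.

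\section{\alg and Regret Analysis}

Fix $\delta\in(0,1)$ and put
\[
L=\log\frac{16NST\tau}{\delta},\qquad \beta=2SL,\qquad \theta=SL\sqrt{\frac N{\tau T}},\qquad d=N+2.
\]
For distributions on $\cS$, let $H^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$.

\subsection{The \alg Algorithm}

Algorithm~\ref{alg:main} works in episodes. An episode ends when the visit count of some triple reaches one of $1,2,4,\dots$.

\paragraph{Optimistic planning.}
For a triple $i=(n,s,a)$, let $c(i)$ be the largest power of two not exceeding its visit count. Let $\hat P_n(\cdot|s,a)$ and, if $a=1$, $\hat r_n(s)$ be the averages over its first $c(i)$ visits. Let $\tilde r_n(s)$ be $\hat r_n(s)+\sqrt{\beta/c(n,s,1)}$, rounded up to a multiple of $1/T$ and capped at $1$. For an unvisited triple take $c=1$, $\hat P$ uniform and $\tilde r=1$. The confidence ball of arm $n$ is
\[
\mathcal P_n=\Big\{\tilde P_n\text{ $\tau$-catchable}:\ H^2\big(\tilde P_n(\cdot|s,a),\hat P_n(\cdot|s,a)\big)\le\beta/c(n,s,a)\ \ \forall s,a\Big\}.
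\]
If it is empty, replace it by the single kernel that always moves to a fixed state. A \emph{plan} consists of kernels $\tilde P_n\in\mathcal P_n$ and a distribution $\mu$ on pairs $x=(v,b)\in\cS^N\times\cA_B$ that solve
\begin{equation}\label{eq:plan}
\begin{aligned}
\max\quad&\E_\mu\sum\nolimits_n\tilde r_n(v_n)b_n\\
\text{s.t.}\quad&\sum\nolimits_{v,b}\mu(v,b)\prod\nolimits_n\tilde P_n(v'_n|v_n,b_n)=\sum\nolimits_b\mu(v',b)\quad\forall v',\\
&\E_\mu b_n\ge\eta_n\quad\forall n.
\end{aligned}
\end{equation}
The program is feasible, since one may use i.i.d.\ actions with mean $\eta$. Catchability is a closed condition, so the maximum is attained. Ties are broken by a fixed rule.

\paragraph{Policy execution.}
The learner simulates a virtual system $x(t)=(v(t),b(t))$ that runs the plan. A real arm copies its virtual action when their states agree, and otherwise waits passively. The virtual system is monitored through a vector with coordinates $0,\dots,N+1$:
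\[
\phi(v,b)=\begin{cases}\big(\frac1B\sum_n\tilde r_n(v_n)b_n,\ b_1,\dots,b_N,\ 0\big),&b\in\cA_B,\\ (0,\dots,0,1),&b\notin\cA_B,\end{cases}
\qquad f=\phi-\E_\mu\phi.
\]
The case $b\notin\cA_B$, called an \emph{overflow}, occurs only in the variant of Appendix~\ref{app:relax}. We use the norm
\[
\|z\|=\max\Big\{\|z\|_\infty,\ \frac1{2B}\sum_{n=1}^N|z_n|\Big\},
\]
for which $\|f(x)\|\le1$. Finally, define the smoothed kernels $\bar P_n=(1-\frac1T)\tilde P_n+\frac1{ST}$.

\begin{algorithm}[ht]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\State Draw $z(1)$ uniformly from $[0,1/d]^d$.
\For{$t=1,\dots,T$}
\State If an episode starts, solve \eqref{eq:plan} and draw $x(t)=(v(t),b(t))$ afresh from $\mu$.
\State Say that arm $n$ \emph{follows} if $s_n(t)=v_n(t)$ and $b(t)\in\cA_B$.
\State Play $a_n(t)=b_n(t)$ on following arms and $a_n(t)=0$ on the rest. Observe the outcomes.
\State For each following arm, set $v'_n=s_n(t+1)$ with probability $(1-\frac1T)\tilde P_n/\bar P_n$, evaluated at its observed transition.
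\State Draw each $v'_n$ not yet set from $\tilde P_n(\cdot|v_n(t),b_n(t))$. Then draw $b'\sim\mu(\cdot|v')$.
\State Set $z(t+1)=z(t)+f(x(t))$.
\State With probability $\exp\big(-\theta(1+\|z(t+1)\|-\|z(t)\|)\big)$ set $x(t+1)=(v',b')$.
\State Otherwise \emph{restart}: draw $x(t+1)$ afresh from $\mu$.
\EndFor
\end{algorithmic}
\end{algorithm}

All random choices use fresh independent randomness. The state $v'$ is always a possible successor of $x(t)$ under $\tilde P$, so $\mu(\cdot|v')$ is defined by stationarity.

\begin{remark}\label{rem:counter}
Optimism over occupancy measures is also the starting point of \fair, following \citet{joa}. The execution is different. \fair gives each arm an index equal to its activation probability in the solution of a linear program, and activates the $B$ largest indices. Take $N=2$, $B=S=1$ and $\eta=(0.6,0.3)$. Every feasible solution gives arm 1 an index at least $0.6$ and arm 2 an index at most $0.4$. Arm 2 is therefore never activated, and $\Delta_T^{2,F}=0.3T$. This contradicts the fairness bound in Theorem~1 of \citet{wxl}. We use no result of that paper.
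\end{remark}

\subsection{Regret Analysis of \alg}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:feas} and~\ref{as:catch} hold, and let $\cE=5000\,SL^2\sqrt{\tau NT}$. The following hold from every initial state.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, \alg satisfies, for all $t\le T$,
\[
\Delta^R_t\le B\cE,\qquad \max_n\Delta^{n,F}_t\le\cE,\qquad \sum_n(\Delta^{n,F}_t)^+\le2B\cE.
\]
\item[(b)] Let $\zeta>0$ and $\sum_n\lceil\eta_nT\rceil\le BT$. With the terminal guard of Appendix~\ref{app:guard},
\[
\Delta_T^{n,F}\le0\quad\text{for every arm, on every sample path,}
\]
and $\Delta^R_T\le6B\cE/\zeta$ with probability at least $1-\delta$.
\item[(c)] Let $\zeta>0$. With the anytime guard of Appendix~\ref{app:guard}, on every sample path, each arm $n$ is activated at least $\lfloor\eta_nt\rfloor$ times in the first $t$ steps, for every $t\le T$. Moreover $\Delta^R_T\le3N\cE/\zeta$ with probability at least $1-\delta$.
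\end{enumerate}
\end{theorem}

The rounding condition in (b) is necessary for any schedule to have no violation. Under the mixing condition of Lemma~\ref{lem:mix}, $\cE=\tO(mS^{3/2}\sqrt{NT})$. The next theorem applies even to algorithms that ignore fairness.

\begin{theorem}\label{thm:lower}
Let $S\ge3$, $\tau\ge12$, $N\ge128B$, $T\ge\tau SN/B$ and $\eta_n=B/(2N)$, so that $\zeta=1/2$. For every algorithm there is an instance on which
\[
\E\Delta^R_T\ge10^{-5}\sqrt{\tau SNBT}.
\]
Its arms are $\tau$-catchable and geometrically ergodic under all stationary policies.
\end{theorem}

Thus the reward bounds in (a) and (b) have the optimal dependence on $N$, $\tau$ and $T$, up to logarithms. Theorem~\ref{thm:lower} also shows that factors growing with $B$ and $\tau$ are unavoidable: no algorithm attains the rate $\tO(\sqrt{SNT})$ of \citet{wxl} against $\Vo$.

The closest bound for \rmab is due to \citet{am}. Without fairness constraints, they obtain Bayesian regret $\tO(BNS\sqrt T/(1-\lambda^*))$ against the Whittle index policy, and they discuss an extension to the optimal policy. Under an additional Lipschitz assumption the dependence on $B$ and $N$ becomes $\max\{B\sqrt N,N\}$. Here $\lambda^*$ is the ergodicity coefficient of the joint chain. For $N$ two-state arms that each keep their state with probability $3/4$, one has $1-\lambda^*\le(\sqrt3/2)^N$, while $\tau=2$. For constrained MDPs, \citet{ybl} give an efficient algorithm with $\tO(\sqrt T)$ regret and violation. It uses a known Slater constant and the bias spans of an optimal stationary policy, and its bounds are quadratic in the number of states, here $S^N$. Theorem~\ref{thm:main} involves no mixing time, diameter or bias span of the joint system.

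Three limitations remain. Our upper and lower bounds differ by a factor $\sqrt{SB}$. Unlike \fair, the algorithm needs an upper bound on $\tau$. Finally, \eqref{eq:plan} has size exponential in $N$; exact planning for general restless bandits is PSPACE-hard \citep{pt}. Theorem~\ref{thm:relax} in Appendix~\ref{app:relax} avoids this cost by giving up a fraction $O(\zeta^{-1}\sqrt{\log(NT)/B})$ of the optimal reward.

\subsection{Proof Sketch of Theorem~\ref{thm:main}}

The plan $\mu$ may mix several recurrent classes, each of which is unfair. Restarting every $h$ steps would cost order $T/h$ and leave fluctuations of order $\sqrt{Th}$, which gives only $T^{2/3}$. Our rule restarts more readily when $\|z\|$ is growing, and this is enough for $\sqrt T$. We first analyze it in a reference world where the plans are fixed in advance and their models are correct up to smoothing. The failure probability there is so small that it survives both a change of measure and a union bound over all sequences of plans.

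Put $E_0=SL^2\sqrt{\tau NT}$ and $\Gamma=NS^2L^3$. Part (a) is trivial if $E_0>T$. In the lemmas below and in Appendix~\ref{app:main} we therefore assume $E_0\le T$. Then
\begin{equation}\label{eq:par}
L^2\ge7,\qquad(\tau T)^{-1/2}\le\theta\le1,\qquad \Gamma/\theta=\tau L\theta T=E_0,\qquad \tau L\Gamma=E_0^2/T\le E_0.
\end{equation}
A superscript $t$ marks objects of the plan in force at step $t$.

The \emph{transcript} of a run records, for each triple and each power of two reached by its count, the time at which this happened and the resulting $\hat P$ and $\tilde r$. It determines all episodes and plans. For a possible transcript $\omega$, the \emph{frozen controller} runs Algorithm~\ref{alg:main} with the episodes and plans of $\omega$, whatever data it sees. Let $\QQ^\omega$ be the law of its trajectory when the real arms move independently according to $\bar P^t_n$. Let $U$ count the steps $t\le T$ with $s(t)\ne v(t)$, and let $W$ count the overflows.

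\begin{lemma}[Tracking]\label{lem:track}
For every $\omega$, $\ \QQ^\omega\big(\max_{t\le T+1}\|z(t)\|>1203E_0\big)\le e^{-600\Gamma}$.
\end{lemma}

\begin{lemma}[Catching up]\label{lem:catch}
For every $\omega$, $\ \QQ^\omega\big(U>3624E_0+4\tau LW\big)\le2e^{-600\Gamma}$.
\end{lemma}

We now return to the actual law $\PP$. Let $\cG$ be the event that, in every episode and for all $n$ and $s$, we have $|\hat r_n(s)-\bar r_n(s)|\le\sqrt{\beta/c(n,s,1)}$ and $P_n$ satisfies the inequalities defining $\mathcal P_n$.

\begin{lemma}[Optimism]\label{lem:opt}
$\PP(\cG)\ge1-\delta/4$. On $\cG$, the value of \eqref{eq:plan} is at least $\Vo$ in every episode.
\end{lemma}

\begin{lemma}[Transfer]\label{lem:transfer}
With $\PP$-probability at least $1-3\delta/4$, the event $\cG$ holds and
\begin{equation}\label{eq:good}
\max_{t\le T}\Big\|\sum_{u=1}^tf^u(x(u))\Big\|\le1204E_0,\qquad U\le3624E_0+4\tau LW.
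\end{equation}
\end{lemma}

By \eqref{eq:good}, the virtual system nearly delivers the planned activations and reward, and the real system differs from it on few steps. This gives (a). The guards then spend the slack $\zeta$ to cover the remaining deficit.

\appendix

\section{Related Work}

\paragraph{Offline \rmab.}
Letting real arms follow a simulated system is an idea of \citet{hxcw}. They simulate independent arms under the relaxed optimal policy and impose a synchronization assumption. We simulate a policy of the joint system, and we let unmatched arms wait passively so that single-arm mixing suffices. \citet{zh} study index policies for restless bandits with individual constraints.

\paragraph{Online \rmab and constrained MDPs.}
\citet{wzwx} also assume only single-arm mixing. They use a generative model and obtain polynomial sample and computational complexity, with an $O(1/\sqrt N)$ optimality gap per arm. The factored-MDP bounds of \citet{rm} depend on the joint diameter. \citet{cheung} studies the cost of alternating between recurrent classes in order to balance vector outcomes. The guarantee $\lfloor\eta_nt\rfloor$ in Theorem~\ref{thm:main}(c) was obtained for bandits without states by \citet{patil}.

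\paragraph{Techniques.}
Restricting optimism to well-behaved models goes back to \citet{bt}. Controlling partial sums by comparing their law with a fixed distribution comes from online discrepancy theory \citep{als,lss}. Our restart rule was also suggested by the bouncy particle sampler \citep{bvd}. The union bound over transcripts is related to the union bound over doubling profiles of \citet{zcld}. Comparisons between log-likelihood ratios and Hellinger distance are classical \citep{ws}. The lower bound adapts the two-state construction of \citet{joa}.

\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:main}

The number $J$ of powers of two in $[1,T]$ satisfies $J\le T$ and $J+1\le2L$. There are $2NS$ triples, so at most $4NSL$ steps end an episode. Write $c_{n,t}$ for the value of $c(n,s_n(t),a_n(t))$ at step $t$. Apart from its first visit, a triple is visited at most $2^j$ times while $c=2^j$. Hence
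\begin{equation}\label{eq:counts}
\sum_{t\le T}\sum_n\frac1{c_{n,t}}\le2NS(J+1)\le4NSL.
\end{equation}

\subsection{The reference world}

Under $\QQ^\omega$, a following arm has $(s_n(t+1),v'_n)=(y,y')$ with conditional probability
\[
\Big[\Big(1-\frac1T\Big)\mathbf 1\{y=y'\}+\frac1{ST}\Big]\,\tilde P_n(y'|v_n(t),b_n(t)).
\]
For any other arm, the two states are independent with laws $\bar P_n(\cdot|s_n(t),0)$ and $\tilde P_n(\cdot|v_n(t),b_n(t))$. So a step under $\QQ^\omega$ can be generated in the following order.
\begin{enumerate}
\item Draw all $v'_n\sim\tilde P_n(\cdot|v_n(t),b_n(t))$ independently, and then $b'\sim\mu(\cdot|v')$. Call this kernel $K$. By stationarity, $\mu K=\mu$.
\item Each real arm independently suffers a \emph{glitch} with probability $1/T$, and then moves to a uniform state. Without a glitch, a following arm moves to $v'_n$, and any other arm moves independently by $\tilde P_n(\cdot|s_n(t),0)$.
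\item Update $z$ and apply the restart rule.
\end{enumerate}
In particular, $(x(t),z(t))$ is a time-inhomogeneous Markov chain under $\QQ^\omega$.

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Let $\psi(z)=e^{-\theta\|z\|}$. We claim that $(x(t),z(t))$ has a density, with respect to counting measure times Lebesgue measure, bounded by
\begin{equation}\label{eq:dens}
e\,d^d\,e^{\theta^2(t-1)/2}\,\mu^t(x)\psi(z).
\end{equation}
This holds for $t=1$, because $\|z(1)\|\le1$ and $\theta\le1$.

A step acts linearly and monotonically on measures, so it suffices to apply it to $\mu(x)\psi(z)$. After the update $z'=z+f(x)$, the density of $(x,z')$ is $\mu(x)\psi(z'-f(x))$. Its $z'$-marginal is
\[
M(z')=\sum_x\mu(x)\psi(z'-f(x)).
\]
The probability of not restarting equals $e^{-\theta}\psi(z')/\psi(z'-f(x))$, which is at most one since $\|f\|\le1$. The mass that does not restart therefore has density $e^{-\theta}\mu(x)\psi(z')$, and applying $K$ leaves this unchanged. The remaining mass, $M(z')-e^{-\theta}\psi(z')$, receives a fresh state from $\mu$. The density after the step is thus exactly $\mu(x')M(z')$. If a new episode starts, it becomes $\mu^{t+1}(x')M(z')$.

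Choose $g$ of dual norm at most one with $\langle g,z'\rangle=\|z'\|$. Then $\|z'-f(x)\|\ge\|z'\|-\langle g,f(x)\rangle$. Under $\mu$, the variable $\langle g,f\rangle$ has mean zero and lies in $[-1,1]$. Hoeffding's lemma gives
\[
M(z')\le\psi(z')\,\E_\mu e^{\theta\langle g,f\rangle}\le e^{\theta^2/2}\psi(z'),
\]
which proves \eqref{eq:dens}.

Since $\|z\|\ge\|z\|_1/d$, we have $\int_{\|z\|>R}\psi\le e^{-\theta R/2}(4d/\theta)^d$. Therefore
\[
\QQ^\omega\Big(\max_{t\le T+1}\|z(t)\|>R\Big)\le e(T+1)(4d^2/\theta)^d\,e^{\theta^2T/2-\theta R/2}.
\]
By \eqref{eq:par} and $d\le3N$, the logarithm of $e(T+1)(4d^2/\theta)^d$ is at most $L+6NL\le\Gamma$. Take $R=\theta T+1202\Gamma/\theta\le1203E_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:catch}]
Call a step \emph{disrupted} if it has a restart, a glitch or an overflow, or if it ends an episode. An undisrupted step preserves the equality $s_n=v_n$.

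Fix $n$ and condition on the past up to and including $s(t)$ and $x(t)$. Sample in advance a $K$-path of length $\tau$ from $x(t)$, and an independent passive $\tilde P_n$-path from $s_n(t)$. Use the first for the virtual moves until a disruption occurs. Use the second for real arm $n$ until it is matched or a disruption occurs. The $n$th coordinate of the first path is a leader for $\tilde P_n$, with the other coordinates serving as the internal randomness of its policy. If the next $\tau$ steps are undisrupted and $s_n(t+\tau)\ne v_n(t+\tau)$, then leader and follower never met. By catchability, this event has conditional probability at most $1/2$.

Split time into blocks of $\ell=\tau\lceil\log_2(NT)\rceil\le2\tau L$ steps. A full block \emph{fails} if it has no disrupted step and $s\ne v$ immediately after it. Iterating the previous bound and summing over arms, a block fails with conditional probability at most $N2^{-\ell/\tau}\le1/T$. Let $F$ count the failed blocks and $D$ the disrupted steps. If two consecutive blocks are undisrupted and the first does not fail, then $s=v$ throughout the second. Hence
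\[
U\le\ell(1+2D+F).
\]

If adapted indicators have conditional means summing to at most $q$, then their sum exceeds $2q+y$ with probability at most $e^{(e-1)q-2q-y}\le e^{-y}$. A step has a restart or a glitch with conditional probability at most $2\theta+N/T$. So, with probability at least $1-2e^{-y}$,
\[
D\le4NSL+W+4\theta T+2N+y,\qquad F\le2+y.
\]
Take $y=600\Gamma$, and use $4NSL\le\Gamma$ and $3+4N\le2\Gamma$. By \eqref{eq:par},
\[
U\le2\tau L(8\theta T+1804\Gamma+2W)\le3624E_0+4\tau LW.\qedhere
\]
\end{proof}

\subsection{The confidence ball and the change of measure}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
The empirical law $\hat p$ of $c$ samples from $p$ satisfies $\PP(\mathrm{KL}(\hat p\|p)>\epsilon)\le(c+1)^Se^{-c\epsilon}$ \citep[Theorem~11.2.1]{ct}. Also $H^2\le\mathrm{KL}$. So, for one triple and one power of two, the kernel condition fails with probability at most $(T+1)^Se^{-\beta}\le e^{-L}$. By Hoeffding's inequality, the reward condition fails with probability at most $2e^{-2\beta}\le e^{-L}$. For an unvisited triple there is no reward condition, and $H^2\le2\le\beta$. The total failure probability is at most $4NSJe^{-L}\le\delta/4$.

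Take any feasible policy and any initial state. Let $\mu$ be a limit point of its expected empirical joint state-action frequencies. Then $\mu$ is stationary for the true kernels and $\E_\mu b_n\ge\eta_n$. Moreover $\E_\mu\sum_n\bar r_n(v_n)b_n$ is at least the value of the policy. On $\cG$ the pair $(P,\mu)$ is feasible for \eqref{eq:plan}, and $\tilde r\ge\bar r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
\emph{Step 1: the likelihood ratio.} Define
\[
\Lambda=\prod_{t\le T}\prod_n\frac{P_n(s_n(t+1)|s_n(t),a_n(t))}{\bar P^t_n(s_n(t+1)|s_n(t),a_n(t))}.
\]
Let $p,q$ be laws on $\cS$ with $q\ge1/(ST)$. For $Y\sim p$, put $u=p(Y)/q(Y)\le e^L$ and $\xi=1-u^{-1/2}$. Direct computation gives $\E\xi=H^2(p,q)/2$ and $\E\xi^2\le H^2(p,q)$. If $\xi\le1/2$, concavity of $y\mapsto y^{2/L}$ gives
\[
u^{1/L}\le1+\frac2L\cdot\frac\xi{1-\xi}\le1+\frac2L(\xi+2\xi^2).
\]
If $\xi>1/2$, then $u^{1/L}\le e\le1+7\xi^2$. In both cases $u^{1/L}\le1+2\xi/L+7\xi^2$, and so $\E u^{1/L}\le e^{8H^2(p,q)}$.

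Let $H_{n,t}$ be the distance $H$ between $P_n$ and $\bar P^t_n$ at $(s_n(t),a_n(t))$. The plan is chosen before the transition, and the arms move independently. Hence $\Lambda^{1/L}\exp(-8\sum_{t,n}H_{n,t}^2)$ has expectation at most one. By Markov's inequality, with probability at least $1-\delta/4$,
\[
\log\Lambda\le L\Big(8\sum\nolimits_{t,n}H^2_{n,t}+L\Big).
\]
On $\cG$, the triangle inequality through $\hat P_n$ and $\tilde P_n$ gives
\[
H_{n,t}\le2\sqrt{\beta/c_{n,t}}+\sqrt{2/T}\le3\sqrt{\beta/c_{n,t}}.
\]
By \eqref{eq:counts}, $\sum H_{n,t}^2\le72NS^2L^2$. Thus, with probability at least $1-\delta/2$, both $\cG$ and $\Lambda\le e^{577\Gamma}$ hold.

\emph{Step 2: counting transcripts.} A transcript has at most $4NSL$ entries. Each is either empty or consists of a time, a histogram on $\cS$ and a multiple of $1/T$ in $[0,1]$. An entry thus takes at most $(T+1)^{S+2}$ values. There are at most $\exp(12NS^2L^2)\le e^{6\Gamma}$ transcripts.

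\emph{Step 3: the union bound.} Let $\mathcal B$ be the union of the events bounded in Lemmas~\ref{lem:track} and~\ref{lem:catch}. Let $\PP^\omega$ be the law of the frozen controller's trajectory, with rewards omitted, when it faces the true arms. This controller never reads the rewards, and $\PP^\omega$ and $\QQ^\omega$ differ only in the real transition probabilities. Hence $d\PP^\omega/d\QQ^\omega=\Lambda^\omega$, the ratio $\Lambda$ computed with the plans of $\omega$.

Run the learner and the frozen controller with the same arm outcomes and the same internal random numbers. On the event that the learner's transcript is $\omega$, the two trajectories coincide, by induction on time. Therefore
\[
\PP\big(\mathcal B,\ \Lambda\le e^{577\Gamma},\ \text{transcript}=\omega\big)
\le\PP^\omega\big(\mathcal B,\ \Lambda^\omega\le e^{577\Gamma}\big)
\le e^{577\Gamma}\,\QQ^\omega(\mathcal B)\le3e^{-23\Gamma}.
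\]
The sum over $\omega$ is at most $3e^{-17\Gamma}\le\delta/4$. Outside $\mathcal B$, \eqref{eq:good} holds because $\sum_{u\le t}f^u(x(u))=z(t+1)-z(1)$ and $\|z(1)\|\le1$.
\end{proof}

\subsection{Total fairness violation regret}

Work on the event of Lemma~\ref{lem:transfer}. Plans from \eqref{eq:plan} never overflow, so $W=0$. They also satisfy $\E_\mu\phi_n\ge\eta_n$. Hence
\begin{equation}\label{eq:fair}
\Delta^{n,F}_t\le\Big|\sum_{u\le t}f^u_n(x(u))\Big|+\sum_{u\le t}\big(\phi_n(x(u))-a_n(u)\big).
\end{equation}
Each term $\phi_n(x(u))-a_n(u)$ lies in $[0,1]$ and vanishes when $s(u)=v(u)$. For fixed $u$, these terms sum over $n$ to at most $B$. By \eqref{eq:good} and the definition of the norm,
\[
\max_n\Delta_t^{n,F}\le1204E_0+U\le\cE,\qquad
\sum_n(\Delta_t^{n,F})^+\le2408BE_0+BU\le2B\cE.
\]

\subsection{Total reward regret}

On the same event, Lemma~\ref{lem:opt} and coordinate $0$ of \eqref{eq:good} give
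\begin{equation}\label{eq:rew}
t\Vo\le B\sum_{u\le t}\E_{\mu^u}\phi^u_0\le\sum_{u\le t}\sum_n\tilde r^u_n(s_n(u))\,a_n(u)+1204BE_0+BU.
\end{equation}
On $\cG$ we have $\tilde r-\bar r\le2\sqrt{\beta/c}+1/T$. There are at most $BT$ activations. By Cauchy--Schwarz and \eqref{eq:counts}, replacing $\tilde r$ by $\bar r$ in \eqref{eq:rew} costs at most
\[
2\sqrt{\beta\cdot BT\cdot4NSL}+B\le4BE_0.
\]
By the maximal Azuma--Hoeffding inequality, with probability at least $1-\delta/4$, replacing mean rewards by realized rewards costs at most $B\sqrt{TL/2}\le BE_0$ for all $t\le T$. Altogether $\Delta^R_t\le B(1209E_0+U)\le B\cE$. This proves (a). \qed

\section{Guarded \alg and Regret Analysis}\label{app:guard}

\subsection{The terminal guard and proof of Theorem~\ref{thm:main}(b)}

Integer quotas $q_n\le T'$ with $\sum_nq_n\le BT'$ can always be served in $T'$ steps. To do so, list $q_1$ copies of arm 1, then $q_2$ copies of arm 2, and so on, and serve the $j$th entry at step $j$ modulo $T'$.

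Let $T_0=\lceil4\cE/\zeta\rceil$. If $T\le T_0$, the guard serves the quotas $\lceil\eta_nT\rceil$ directly, and the regret is at most $BT_0$.

Otherwise $T>\cE\ge\sqrt{NT}$, which implies $N\le\cE$. The guard runs \alg until the first time $\sigma$ at which one of the two fairness inequalities in (a) fails, or until $\sigma=T-T_0$ if that is earlier. In the remaining $T'=T-\sigma\ge T_0$ steps it serves the quotas $q_n=\lceil(\eta_nT'+\Delta^{n,F}_\sigma)^+\rceil$.

Both inequalities held at time $\sigma-1$, and $\zeta T'\ge4\cE$. So on every sample path
\[
q_n\le(1-\zeta)T'+\cE+2\le T',\qquad
\sum_nq_n\le(1-\zeta)BT'+2B\cE+B+N\le BT'.
\]
The quotas can therefore be served, and $\Delta_T^{n,F}\le0$. On the event in (a) we have $\sigma=T-T_0$. Since $\Vo\le B$, it follows that $\Delta_T^R\le B\cE+BT_0\le6B\cE/\zeta$. \qed

\subsection{The anytime guard and proof of Theorem~\ref{thm:main}(c)}

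Let $w\in[0,1]^N$ with $\sum_nw_n\le B$. There is a schedule in $\cA_B$ that activates each arm $n$ at least $\lfloor w_nt\rfloor$ times by each time $t\le T$; this is the proportionate fairness of \citet{bcpv}. Indeed, these requirements form a linear system in variables $a_n(u)\in[0,1]$, with integer right-hand sides, that is solved by $a_n(u)=w_n$. Its constraints sum over two laminar families of sets. The matrix is thus totally unimodular, and there is an integer solution. Call it a $w$-schedule.

The guard has three phases, truncated at time $T$.
\begin{enumerate}
\item For $T_1=\lceil N(\cE+2)/(\zeta B)\rceil$ steps, use a $w$-schedule with $w_n=\eta_n+\zeta B/N$. These rates are admissible by the definition of $\zeta$.
\item Run a fresh copy of \alg for as long as $\max_n\Delta_t^{n,F}\le-1$.
\item From then on, use an $\eta$-schedule.
\end{enumerate}
In phase 1 all violations are below $1$, and at its end they are at most $-\cE-1$. A violation grows by less than one per step, so all violations are negative up to the end of phase 2. Phase 3 adds less than one to each. Hence $\Delta_t^{n,F}<1$ always, which is the claimed guarantee. On the event in (a) for the fresh copy, phase 3 never starts. Then $\Delta^R_T\le BT_1+B\cE\le3N\cE/\zeta$. \qed

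\section{\frmab Relaxation and Decoupled Planning}\label{app:relax}

Suppose $\zeta>0$, and put
\[
B'=B-\sqrt{2B\log(NT)},\qquad \kappa=\frac{1+\sqrt{2B\log(NT)}}{B-\sum_n\eta_n}.
\]
Assume $\kappa\le1$. In the spirit of the relaxation of \citet{whittle}, we use product plans $\mu=\bigotimes_n\mu_n$. Here $\mu_n$ is a stationary state-action law for some $\tilde P_n\in\mathcal P_n$, with activation probability $\alpha_n$. We maximize the objective of \eqref{eq:plan} subject to
\[
\alpha_n\ge\eta_n\quad\forall n,\qquad \sum_n\lceil N\alpha_n\rceil\le NB'.
\]
The choice $\alpha_n=\eta_n$ is feasible because $\kappa\le1$.

To find the plan, maximize the reward of each arm under $\eta_n\le\alpha_n\le j/N$ for $j=1,\dots,N$, and combine the answers by the knapsack recursion. This takes $N^2$ single-arm optimizations, whose size depends only on $S$ and $\tau$, and $\mathrm{poly}(N)$ further arithmetic operations. We do not claim that the single-arm problems can be solved in time polynomial in $S$ and $\tau$. Execution takes $O(NS)$ operations per step.

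\begin{theorem}\label{thm:relax}
If $\zeta>0$ and $\kappa\le1$, then all three parts of Theorem~\ref{thm:main} hold for this planner, with $\Vo$ replaced by $(1-\kappa)\Vo$ and $\cE$ replaced by $2\tau L\cE$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:track}, \ref{lem:catch} and~\ref{lem:transfer} use only that the plans are stationary, take their kernels from $\mathcal P_n$, and are determined by the transcript. They remain valid, as does the bound on $\PP(\cG)$.

Take the limit point from the proof of Lemma~\ref{lem:opt}. Its $n$th marginal is stationary for $P_n$. Mix it with a stationary law of the policy that activates with probability $\eta_n$ in every state, giving the latter weight $\kappa$. The resulting rates satisfy $\alpha_n\ge\eta_n$ and
\[
\sum_n\alpha_n\le B-\kappa\Big(B-\sum_n\eta_n\Big)=B'-1.
\]
So on $\cG$ they are feasible, and every plan has value at least $(1-\kappa)\Vo$.

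Under a product plan, $\sum_nb_n$ is a sum of independent indicators with mean at most $B'$. Bernstein's inequality gives $\mu(b\notin\cA_B)\le e^{-(B-B')^2/(2B)}=1/(NT)$. Consequently, on $\cG$,
\[
\E_\mu\phi_n\ge\eta_n-\frac1{NT},\qquad B\,\E_\mu\phi_0\ge(1-\kappa)\Vo-\frac1T.
\]
The last coordinate of \eqref{eq:good} gives $W\le1+1204E_0$, so $U\le(3624+4820\tau L)E_0$. Now \eqref{eq:fair} holds with an extra term $1/N$, and \eqref{eq:rew} holds for $(1-\kappa)\Vo$ with an extra term $1$. Since $1210E_0+U\le2\tau L\cE$, part (a) follows. The proofs of (b) and (c) apply unchanged with the new $\cE$.
\end{proof}

\section{Proof of Lemma~\ref{lem:mix}}

Let $\nu$ be the stationary law of the passive policy, and let $G=\{s:\nu(s)\ge1/(8mS)\}$. Then $\nu(G^c)\le1/(8m)$.

We first show that every policy hits $G$ in expected time at most $4m$. Consider a deterministic stationary policy $\pi$. Its actions on $G$ do not affect the hitting time, so assume that it is passive there. Started from $\nu$, the passive chain stays in $G$ at times $0,\dots,m$ with probability at least $1-(m+1)/(8m)\ge3/4$. The same then holds under $\pi$. By the mixing hypothesis, the stationary law of $\pi$ gives $G$ mass at least $1/2$. Its $m$-step law from any state therefore gives $G$ mass at least $1/4$. So its expected hitting time satisfies $h_\pi\le4m$.

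Choose $\pi$ to maximize $\sum_sh_\pi(s)$. Then
\[
1+\sum_{s'}P(s'|s,a)h_\pi(s')\le h_\pi(s)\qquad\text{for all }s\notin G\text{ and all }a,
\]
since otherwise a policy improvement step would increase the sum. Under any history-dependent policy, $h_\pi(s_t)+t$, stopped on entering $G$, is thus a supermartingale. This proves the bound $4m$ for all policies.

Let $u_0=m\lceil\log_2(16mS)\rceil$. The distance to stationarity after at least $jm$ steps is at most $2^{-j}$. So at any fixed time $u\ge u_0$, the follower is at any given state of $G$ with probability at least $1/(16mS)$. By Markov's inequality, the leader visits $G$ during $[u_0,u_0+8m]$ with probability at least $1/2$. Conditioning on the leader's path, the two meet within $u_0+8m$ steps with probability at least $1/(32mS)$. The same bound holds after any joint history. After $32mS$ such windows, the probability of no meeting is at most $1/e<1/2$. \qed

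\section{Proof of Theorem~\ref{thm:lower}}

\paragraph{The instances.}
Put $k=\lfloor N/B\rfloor$, $S'=S-2$, $p=3/\tau$ and $\epsilon=\frac1{128}\sqrt{pkS'/T}$. The hypotheses give $\epsilon\le p\le1/4$, $k\ge128$, $N\le2Bk$ and $T\ge32S'$.

Each arm has a hub, a paying state, and contexts $1,\dots,S'$. All arms start at the hub. Let $\lambda$ be the law with mass $1/2$ on the hub and $1/(2S')$ on each context. Mark each pair (arm, context) independently with probability $1/k$. The dynamics are as follows.
\begin{itemize}
\item A passive arm draws its next state from $\lambda$.
\item An active arm in the paying state earns $1$. It stays with probability $1-p$, and otherwise draws from $\lambda$.
\item Any other active arm earns $0$. It enters the paying state with probability $p+\epsilon$ from a marked context, and with probability $p$ from elsewhere. Otherwise it draws from $\lambda$.
\end{itemize}
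Every transition reaches the hub with probability at least $p/2$, which gives geometric ergodicity. A leader and a follower meet at the hub with probability at least $p/4$ per step. Since $(1-p/4)^\tau\le e^{-3/4}<1/2$, the arms are $\tau$-catchable.

Let $h=1/(2p)$ on the paying state and $h=0$ elsewhere. The conditional mean of $r_n(t)+h(s_n(t+1))-h(s_n(t))$ is $\frac12+\frac\epsilon{2p}$ for an activation in a marked context, $\frac12$ for any other activation, and $-h(s_n(t))$ for a passive arm. Let $X$ count the activations in marked contexts. Telescoping gives, for every algorithm,
\begin{equation}\label{eq:tele}
\E\sum_{t\le T}\sum_nr_n(t)\le\frac{BT}2+\frac\epsilon{2p}\E X.
\end{equation}
If a policy always uses the full budget and never leaves a paying arm passive, then equality holds up to a term bounded in $T$.

\paragraph{The optimum.}
Form $B$ disjoint groups of $k$ arms. In each group, activate the paying arm if there is one, else an arm in a marked context if there is one, else any arm. A group never has two paying arms. It loses its paying arm with probability $p$ and gains one with probability at most $2p$. So it has none for a long-run fraction at least $1/3$ of the steps. At such steps, after the first, its states are i.i.d.\ with law $\lambda$. Averaged over the marks, a marked context is then available with probability $1-(1-\frac1{2k})^k\ge3/8$. This policy thus has average gain at least $\frac B2+\frac\epsilon{2p}\cdot\frac B8$.

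A second policy picks a uniformly random set of $B$ arms and activates it forever. Its gain is at least $B/2$, and each arm has expected activation rate $B/N$. Choosing between the two policies by a fair coin is feasible for $\eta_n=B/(2N)$. Averaging over the marks,
\begin{equation}\label{eq:optlow}
\E\Vo\ge\frac B2+\frac\epsilon{2p}\cdot\frac B{16}.
\end{equation}

\paragraph{The learner.}
Let $X_{nj}$ count the activations of arm $n$ in context $j$. Let $\PP_0$ and $\PP_1$ be the laws of the run given that $(n,j)$ is unmarked and marked, respectively, and put $y_{nj}=\E_0X_{nj}$. A pair is unmarked with probability at least $1/2$, so $\sum y_{nj}\le2BT$.

The divergence between Bernoulli laws with means $p$ and $p+\epsilon$ is at most $2\epsilon^2/p$. The chain rule, with convexity over the other marks, gives $\mathrm{KL}(\PP_0\|\PP_1)\le2\epsilon^2y_{nj}/p$. By Pinsker's inequality, the total variation distance is at most $\epsilon\sqrt{y_{nj}/p}$.

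Put $M=T/S'$. The count $X_{nj}$ is stochastically dominated by a binomial variable $Y$ with mean $M/2$. Since $(Y-M)^+\le(Y-M/2)^2/(2M)$, we have $\E_1(X_{nj}-M)^+\le1/4$. Truncating at $M$ therefore gives
\[
\E_1X_{nj}\le y_{nj}+M\epsilon\sqrt{y_{nj}/p}+\tfrac14.
\]
There are at most $2BkS'$ pairs. By Cauchy--Schwarz,
\[
\E X=\frac1k\sum_{n,j}\E_1X_{nj}\le BT\Big(\frac2k+2\epsilon\sqrt{\frac T{pkS'}}+\frac{S'}{2T}\Big)\le\frac{3BT}{64}.
\]
By \eqref{eq:tele} and \eqref{eq:optlow}, the regret averaged over the marks is at least
\[
\frac\epsilon{2p}\cdot\frac{BT}{64}=2^{-14}B\sqrt{\frac{kS'T}p}\ge2^{-14}\sqrt{\frac{\tau SNBT}{18}}\ge10^{-5}\sqrt{\tau SNBT}.
\]
Some choice of marks attains at least this average. \qed

\begin{thebibliography}{99}\small

\bibitem[Akbarzadeh and Mahajan(2022)]{am}
N.~Akbarzadeh and A.~Mahajan. On learning Whittle index policy for restless bandits with scalable regret. arXiv:2202.03463, 2022.

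\bibitem[Alweiss et al.(2021)]{als}
R.~Alweiss, Y.~P. Liu and M.~Sawhney. Discrepancy minimization via a self-balancing walk. \emph{STOC}, 2021.

\bibitem[Bartlett and Tewari(2009)]{bt}
P.~Bartlett and A.~Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. \emph{UAI}, 2009.

\bibitem[Baruah et al.(1996)]{bcpv}
S.~Baruah, N.~Cohen, C.~G. Plaxton and D.~Varvel. Proportionate progress: A notion of fairness in resource allocation. \emph{Algorithmica}, 15, 1996.

\bibitem[Bouchard-C\^ot\'e et al.(2018)]{bvd}
A.~Bouchard-C\^ot\'e, S.~Vollmer and A.~Doucet. The bouncy particle sampler: A nonreversible rejection-free Markov chain Monte Carlo method. \emph{JASA}, 113, 2018.

\bibitem[Chen et al.(2022)]{cjl}
L.~Chen, R.~Jain and H.~Luo. Learning infinite-horizon average-reward Markov decision process with constraints. \emph{ICML}, 2022.

\bibitem[Cheung(2019)]{cheung}
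W.~C. Cheung. Exploration-exploitation trade-off in reinforcement learning on online Markov decision processes with global concave rewards. arXiv:1905.06466, 2019.

\bibitem[Cover and Thomas(2006)]{ct}
T.~Cover and J.~Thomas. \emph{Elements of Information Theory}, 2nd edition. Wiley, 2006.

\bibitem[Hong et al.(2023)]{hxcw}
Y.~Hong, Q.~Xie, Y.~Chen and W.~Wang. Restless bandits with average reward: Breaking the uniform global attractor assumption. \emph{NeurIPS}, 2023. arXiv:2306.00196.

\bibitem[Jaksch et al.(2010)]{joa}
T.~Jaksch, R.~Ortner and P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{JMLR}, 11, 2010.

\bibitem[Liu et al.(2021)]{lss}
Y.~P. Liu, A.~Sah and M.~Sawhney. A Gaussian fixed point random walk. arXiv:2104.07009, 2021.

\bibitem[Papadimitriou and Tsitsiklis(1999)]{pt}
C.~Papadimitriou and J.~Tsitsiklis. The complexity of optimal queuing network control. \emph{Mathematics of Operations Research}, 24, 1999.

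\bibitem[Patil et al.(2021)]{patil}
V.~Patil, G.~Ghalme, V.~Nair and Y.~Narahari. Achieving fairness in the stochastic multi-armed bandit problem. \emph{JMLR}, 22, 2021.

\bibitem[Rosenberg and Mansour(2021)]{rm}
A.~Rosenberg and Y.~Mansour. Oracle-efficient regret minimization in factored MDPs with unknown structure. \emph{NeurIPS}, 2021.

\bibitem[Wang et al.(2024)]{wxl}
S.~Wang, G.~Xiong and J.~Li. Online restless multi-armed bandits with long-term fairness constraints. \emph{AAAI}, 2024. arXiv:2312.10303.

\bibitem[Whittle(1988)]{whittle}
P.~Whittle. Restless bandits: Activity allocation in a changing world. \emph{Journal of Applied Probability}, 25(A), 1988.

\bibitem[Wong and Shen(1995)]{ws}
W.~H. Wong and X.~Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Annals of Statistics}, 23, 1995.

\bibitem[Wu et al.(2026)]{wzwx}
T.~Wu, M.~Zurek, W.~Wang and Q.~Xie. Lyapunov-based sample complexity analysis for weakly-coupled MDPs. arXiv:2606.14095, 2026.

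\bibitem[Yu et al.(2026)]{ybl}
K.~Yu, S.~Bae and D.~Lee. Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093, 2026.

\bibitem[Zamir and Hou(2026)]{zh}
N.~Zamir and I-H. Hou. Restless bandits with individual penalty constraints: Near-optimal indices and deep reinforcement learning. arXiv:2604.04101, 2026.

\bibitem[Zhang et al.(2024)]{zcld}
Z.~Zhang, Y.~Chen, J.~D. Lee and S.~S. Du. Settling the sample complexity of online reinforcement learning. \emph{COLT}, 2024.

\end{thebibliography}
\end{document}
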